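# A Finite-Noise Identity Between Score Matching and Local Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoising score matching loss has been proposed as an inexpensive estimator of local intrinsic dimension (LID). Its justification assumes a manifold that is flat and uniformly sampled at the scale of the noise. In practice it is applied to images, at noise levels where these assumptions cannot be checked, and with few noise samples.

We show that the denoising loss measures a local dimension for every probability distribution, at finite noise. This dimension is the growth exponent of the mass of the ball centered at the noisy point and passing through the clean point. If $d$ bounds the mean optimal loss, then on average over a short range of noise levels, one forward pass of the optimal denoiser gives this exponent to within $O(\sqrt d)$, the same accuracy as on a flat plane. For any other model, the mean absolute error equals its excess loss up to the same term. The dependence on the noise sample is $O(d^{2/3})$. Both rates are optimal, and neither involves the ambient dimension.

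## 1 Introduction

Natural data occupy a small part of the space in which they are recorded. The local intrinsic dimension (LID) quantifies this near a point: when a neighborhood is enlarged by a factor $a$, its probability mass grows by about $a^{\mathrm{LID}}$. Non-parametric estimators measure this growth by counting neighbors [2, 3]. Parametric estimators extract a dimension from a generative model, and they scale to much larger problems [4, 5, 6].

Yeats et al. [1] proposed a particularly simple parametric estimator, the denoising score matching (DSM) loss itself. On a manifold with negligible curvature and locally constant density, they argued that the dimension is a lower bound on the expected loss of every model, with equality for the optimal model. They found eight noise samples per point sufficient on synthetic manifolds, and they applied the estimator to Stable Diffusion.

On images, their loss curves range from almost the full latent dimension down to zero as the noise grows. This raises two questions that the manifold analysis cannot answer. Does the loss at one point and one noise level have a geometric meaning? And can it be computed from a few noise samples?

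We answer both with no assumption on the data:

- We prove that the loss of one forward pass equals a ball growth exponent up to $O(\sqrt d)$, and that this exponent is a pass-by-pass lower bound for every model up to the same error (Theorem 3.3).
- We prove that the noise sample moves the loss by more than $t$ with probability $O(d/t^{3/2})$. Error-correcting codes attain this bound (Theorems 3.4 and 4.1).
- We show that both the clean and the noisy point are needed. The identity fails for every estimator that sees only the noisy point, and for every notion of LID based on balls centered at the clean point (Propositions 3.8 and 3.9).

## 2 Background and Related Work

**Denoising Generative Models.** Let $\mu$ be a probability measure on $\mathbb R^n$. Let $x\sim\mu$, $\epsilon\sim\mathcal N(0,I)$ and $\tilde x=x+\sigma\epsilon$. A model $\epsilon_\theta$ is any measurable function of $(\tilde x,\sigma)$. Its single-pass loss and pointwise DSM loss [7] are
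$$\ell^\theta=|\epsilon-\epsilon_\theta(\tilde x,\sigma)|^2,\qquad \mathcal L_{\rm DSM}(x,\sigma,\theta)=\mathbb E_\epsilon\,\ell^\theta .$$
The optimal model $\theta^*$ predicts $\mathbb E[\epsilon\mid\tilde x]$. We write $\ell^*$ for its single-pass loss and $L(\sigma)=\mathbb E_{x,\epsilon}\,\ell^*\le n$ for its mean loss. The function $\sigma^2L(\sigma)$ is nondecreasing.

**Guarantees for Parametric LID Estimation.** Leung et al. [8] proved that FLIPD [4] is correct on smooth submanifolds as $\sigma\to0$. Seo et al. [9] quantified its bias and statistical error on regular manifolds. Brosse and Dalalyan [10] gave small-noise expansions on manifolds with corners. Outside the manifold setting, Wu and Verdú [11] related the small-noise limit of $L(\sigma)$ to Rényi's information dimension and showed that the limit can fail to exist; see also [12]. These results concern small noise, and they either assume a manifold or average over the data.

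**Information and Estimation.** The I-MMSE identity [13] and its pointwise forms [14, 15] express information as an integral of denoising errors over noise levels. The ball mass that we use is the pairwise error probability of random coding [16]. Its comparison with the information density, up to a logarithm, is a familiar idea [16, 17]. Together these facts describe the *integral* of the loss. Our task is to differentiate this relation, for one point and one noise vector, without smoothness and without losing the logarithm.

**Concentration of the Loss.** In Bayesian inference, overlaps are known to concentrate after averaging over a noise parameter [18, 19]. Those results assume independent coordinates or a concentrated free energy, and they measure errors against the ambient dimension. We borrow their strategy of differentiating a concentrated free energy. We also use Stein's second-order identity [20, 21] and the martingale of posterior means from stochastic localization [22].

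## 3 Score Matching Measures the LID of Arbitrary Data

**Definition 3.1 (Finite-Noise LID).** For a point $x$ and a noise vector $\epsilon$, let
$$B_\sigma=\{x':\ |x'-(x+\sigma\epsilon)|\le\sigma|\epsilon|\}.$$
For $0<h\le1$, define
$$\Lambda_h(x,\epsilon,\sigma)=\frac1h\log\frac{\mu(B_\sigma)}{\mu(B_{\sigma e^{-h}})},\qquad \mathrm{LID}_h(x,\sigma)=\mathbb E_\epsilon\,\Lambda_h .$$

The balls $B_\sigma$ are nested dilates of one another about $x$, and they have positive mass almost surely (Lemma A.3). Thus $\Lambda_h$ is the usual two-radius expansion dimension [3], with the center moved to the noisy point. It involves no score and no model. It also recovers the standard notions of dimension.

**Proposition 3.2 (Small-Noise Limits).** (Proof in Section A.5.)

1. Suppose that near $x$ the measure $\mu$ has a continuous positive density on a $k$-dimensional $C^1$ submanifold, with tangent projection $P$ at $x$. Then for almost every $\epsilon$, $\Lambda_h\to k$ and $\ell^*\to|P\epsilon|^2$ as $\sigma\to0$.
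2. Suppose that $D(x)=\lim_{r\to0}\log\mu(B(x,r))/\log r$ exists $\mu$-almost everywhere. Then $\log\mu(B_\sigma)/\log\sigma\to D(x)$ in probability.

For the rest of the paper, fix any noise level $\sigma_1>0$ and any number
$$d\ge\max\{2,\,L(\sigma_1)\}.$$
The expected loss of any model at $\sigma_1$ is an upper bound on $L(\sigma_1)$. Unless the noise level is said to be fixed, we draw $\sigma$ **log-uniformly from $[\sigma_1/e,\sigma_1]$**, independently of $x$ and $\epsilon$. The excess loss of a model is $\mathcal E(\theta)=\mathbb E\ell^\theta-\mathbb E\ell^*$. The letters $C$ and $c$ denote positive absolute constants.

**Theorem 3.3 (The DSM Loss Is the LID).** Let $h=d^{-1/2}$. For every $n$, every $\mu$ and every model with finite loss (proof in Section A.3),
$$\mathbb E\,(\Lambda_h-\ell^\theta)_+\le C\sqrt d,\qquad \Big|\ \mathbb E\,|\ell^\theta-\Lambda_h|-\mathcal E(\theta)\ \Big|\le C\sqrt d. \tag{1}$$
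In particular, $\mathbb E\,|\ell^*-\Lambda_h|\le C\sqrt d$.

The first inequality extends the lower bound of [1] to arbitrary data and to individual forward passes. A model cannot substantially underestimate the LID of some points by overestimating it at others. The second inequality extends tightness at optimality. It also shows that minimizing the expected denoising loss minimizes the mean absolute error of the LID estimate, up to $O(\sqrt d)$.

Both $\ell^*$ and $\Lambda_h$ depend on $\epsilon$. The next result shows that this dependence is of lower order, so their common value is a property of the point and the noise level.

**Theorem 3.4 (One Noise Sample Suffices).** For every $n$, every $\mu$ and every $t>0$ (proof in Section A.4),
$$\mathbb P\big(\,|\ell^*-\mathcal L_{\rm DSM}(x,\sigma,\theta^*)|>t\,\big)\le\frac{Cd}{t^{3/2}} .$$
Consequently, $\mathbb E\,|\ell^*-\mathcal L_{\rm DSM}(x,\sigma,\theta^*)|\le Cd^{2/3}$.

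**Corollary 3.5 (Accuracy of the Estimator).** Let $h=d^{-1/2}$. Every model with finite loss satisfies (proof in Section A.4)
$$\mathbb E\,|\mathcal L_{\rm DSM}(x,\sigma,\theta)-\mathrm{LID}_h(x,\sigma)|=\mathcal E(\theta)+O(\sqrt d),$$
$$\mathbb E\,|\ell^\theta-\mathrm{LID}_h(x,\sigma)|=\mathcal E(\theta)+O(d^{2/3}).$$

**Remark 3.6 (A Fixed Noise Level).** Define
$$\Delta=L(\sigma)-e^{-2h}L(\sigma e^{-h})\ge0,\qquad \omega=\omega(\sigma,h)=\Delta+hL(\sigma). \tag{2}$$
For every fixed $\sigma$ and every $h\in(0,1]$, both bounds in (1) hold with right-hand side $C\big(\omega+h^{-1}\log(2+L(\sigma))\big)$; see Section A.3. If $L(\sigma e^{-h})\ge L(\sigma)$, then $\omega\le3hL(\sigma)$. So wherever the mean loss does not fall as the noise is reduced, no averaging over $\sigma$ is needed. Taking $d=\max\{2,L(\sigma)\}$ and $h=\sqrt{(\log d)/d}$ then gives error $O(\sqrt{d\log d})$.

**Remark 3.7 (Stratified Data).** The theorems allow the LID to vary from point to point, but large variation requires a bottleneck. Suppose that $\operatorname{Var}_\mu f\le\kappa\,\mathbb E_\mu|\nabla f|^2$ for all smooth $f$. Then (proof in Section A.4)
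$$\mathbb E\,|\mathcal L_{\rm DSM}(x,\sigma,\theta^*)-L(\sigma)|\le C(1+\kappa/\sigma_1^2)^{1/3}d^{2/3}.$$

### 3.1 Connection with Implicit Score Matching

For the optimal score $s$, let $\mathcal L_{\rm ISM}=\sigma^2\nabla\cdot s(\tilde x)+\frac{\sigma^2}2|s(\tilde x)|^2$. The quantity $n+2\mathcal L_{\rm ISM}$ is Stein's unbiased estimate of the denoising loss [20]. It does not use the clean point, and as a result its error depends on the ambient dimension.

**Proposition 3.8 (Estimators That See Only the Noisy Point).** Let $h=d^{-1/2}$. For every $\mu$,
$$\mathbb E\,|n+2\mathcal L_{\rm ISM}-\Lambda_h|\le\sqrt{2n}+C\sqrt d .$$
For all large $n$ there is a $\mu$, with $d=\sqrt n$, for which every function $f$ satisfies $\mathbb E\,|f(\tilde x,\sigma)-\Lambda_h|\ge c\sqrt n=cd$ (proof in Section A.5).

### 3.2 Connection with FLIPD and Non-Parametric Estimators

With exact densities, FLIPD and LIDL [5] at a clean point $x$ depend only on the centered profile $r\mapsto\mu(B(x,r))$. So does the law of the distances from $x$ to its nearest neighbors. This profile does not determine the denoising loss, even to leading order, which is why Definition 3.1 moves the center.

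**Proposition 3.9 (Centered Balls Do Not Suffice).** There is a $\sigma_1$ such that, for every $k\ge1$, there are distributions $\mu,\mu'$ on $\mathbb R^{6k}$ with the following properties (proof in Section A.5):

1. $\mu(B(x,r))=\mu'(B(x',r))$ for all $r$ and all $x,x'$ in the respective supports.
2. $L_{\mu'}(\sigma)-L_\mu(\sigma)\ge ck$ for all $\sigma\in[\sigma_1/e,\sigma_1]$.

## 4 Examples

**Flat Manifolds.** Let $\mu$ be a standard Gaussian on a $d$-dimensional subspace, so that $L\le d$. As $\sigma_1\to0$, Proposition 3.2 gives $\Lambda_h\to d$ and $\ell^*\to\chi^2_d$. By Fatou's lemma, $\liminf\mathbb E|\ell^*-\Lambda_h|\ge\mathbb E|\chi_d^2-d|\ge c\sqrt d$. Hence Theorem 3.3 is optimal up to its constant.

**Thick Manifolds.** A Gaussian with variance $\lambda$ in $k$ directions and $\hat\sigma^2$ in the others has
$$L(\sigma)=k\,\frac{\lambda}{\lambda+\sigma^2}+(n-k)\frac{\hat\sigma^2}{\hat\sigma^2+\sigma^2}.$$
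This decreases in $\sigma$, so Remark 3.6 applies at every noise level. The second summand is the thickness term of [1]. It is therefore part of the true growth exponent of the data at scale $\sigma$.

**Error-Correcting Codes.** Near its decoding threshold, a code is decoded for some noise vectors and not for others. Combining codes with staggered thresholds gives the worst case for Theorem 3.4.

**Theorem 4.1 (Sharpness of the Exponent).** Let $d$ be sufficiently large and let $d^{2/3}\le t\le d/300$. There is a distribution on $\mathbb R^n$, with $n\le d$, such that for $\sigma_1=1$ and every function $f$ (proof in Section A.6),
$$\mathbb P\big(|\ell^*-f(x,\sigma)|>t\big)\ge c\,d\,t^{-3/2}.$$

Take $t=d^{2/3}$. However LID is defined as a function of the point and the noise level, the single-pass loss then has mean absolute error at least $cd^{2/3}$.

## 5 Discussion

**Why a Model Is Needed.** Among $N$ independent reference points, $N\mu(B_\sigma)$ is the expected number that lie at least as close to $\tilde x$ as $x$ does. Theorem 3.3 says that this retrieval rank grows locally like $\sigma^{\ell^*}$, so the loss can in principle be found by counting. However, for data with finite variance, Lemma A.3 and the I-MMSE identity give
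$$\mathbb E[-\log\mu(B_\sigma)]\ge I(x;\tilde x)\ge L(\sigma)/2$$
at each fixed level. The geometric mean of the mass to be counted is thus at most $e^{-L(\sigma)/2}$, a limitation in the spirit of Eckmann and Ruelle [23]. An accurate denoiser returns the growth exponent of this mass in one pass.

**Limitations.** The guarantees are averages over points drawn from $\mu$, and they say nothing about out-of-distribution points. We do not bound the excess loss that training achieves. Averaging over $\sigma$ cannot be removed from Theorem 3.4 in general, since a single code fluctuates by order $d$ at its threshold. The constants are not optimized, and we report no numerical experiments.

## 6 Conclusion

For every distribution, the optimal denoising loss at finite noise is the growth exponent of a family of Euclidean balls. The error in this identity has the same order as on a plane. One noise sample determines the resulting local dimension to within $O(d^{2/3})$, and an imperfect model adds its excess loss to the error.

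## Appendix A: Proofs

In this appendix $\mathbb E$ is taken at fixed noise levels, and a bar denotes the further log-uniform average over $\sigma$. Rescaling the data lets us set any one noise level to $1$. For a discrete variable $A$, the expression $\mathbb P(A\mid\cdot)$ denotes the conditional probability of its realized value.

**Definition A.1 (Posterior Variables).** Given $x,\epsilon,\sigma$, put $u=(x'-x)/\sigma$ and $H(x')=\epsilon\cdot u-|u|^2/2$, so that $B_\sigma=\{H\ge0\}$.

- $I_\sigma=-\log\int e^H d\mu$ is the information density. The posterior is $\pi_\sigma=e^{H+I_\sigma}\mu$, with mean $m_\sigma$.
- $v_\sigma=(m_\sigma-x)/\sigma=-\nabla_\epsilon I_\sigma$ is the error vector. The optimal loss is $\ell_\sigma=|v_\sigma|^2$, and $q_\sigma=\sigma^2\ell_\sigma$.
- $J_\sigma=\nabla_\epsilon v_\sigma=\operatorname{Cov}(\pi_\sigma)/\sigma^2$, and $\xi_\sigma=\epsilon\cdot v_\sigma-\operatorname{tr}J_\sigma$. Matrix norms are Frobenius norms.
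- $g_\sigma(x')=(\tilde x\cdot x'-|x'|^2/2)/\sigma^2$, so that $H(x')=g_\sigma(x')-g_\sigma(x)$.
- $A_\sigma=\lfloor g_\sigma(x)\rfloor$, and $r_\sigma=-\log\mathbb P(A_\sigma\mid\tilde x)$.
- $R_\sigma=-\log\mu(B_\sigma)-I_\sigma$ is the remainder.

For fixed $x$, the function $I_\sigma$ is bounded above by a linear function of $|\epsilon|$, and $\pi_\sigma(e^{|u-\epsilon|^2/2})=e^{|\epsilon|^2/2+I_\sigma}$. Hence all posterior moments grow at most polynomially in $\epsilon$. This justifies the differentiations and integrations by parts below.

The *Brownian coupling* is $\tilde x_\sigma=x+W_{\sigma^2}$, where $W$ is a Brownian motion independent of $x$. For $s<a$, the noise vectors at levels $s$ and $a$ have correlation $s/a$, and $x$ has law $\pi_s$ given $(\tilde x_s,\tilde x_a)$. We use four standard facts.

**(F1)** Under the Brownian coupling, the posterior means satisfy [22]
$$\mathbb E|m_s-m_a|^2=a^2L(a)-s^2L(s)=2\int_s^a\mathbb E\|J_\tau\|^2\,\tau\,d\tau .$$
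No moment assumption is needed, since $\pi_a$ has Gaussian tails and we may condition on $\tilde x_a$.

**(F2)** Let $P_x=\mathcal N(Tx,TI)$, and let $\pi$ have finite variance. Then $\mathrm{KL}(P_x\,\|\int P_{x'}\pi(dx'))$ is half the integral, over signal-to-noise ratios in $[0,T]$, of the mean squared error at $x$ of the Bayes denoiser for $\pi$ [15].

**(F3)** $\mathbb E\xi_\sigma^2=L(\sigma)+\mathbb E\|J_\sigma\|^2$ [20, 21].

**(F4)** If $\mathbb Ee^Z\le1$, then $\mathbb EZ_+\le1$. This applies to $Z=\log\big(Q(A)/\mathbb P(A\mid\mathcal F)\big)$ for any $\mathcal F$-measurable sub-probability $Q$.

Since $\sigma^2L(\sigma)$ is nondecreasing, $L\le e^2d$ on $[\sigma_1/e,\sigma_1]$. The integral of $\sigma^2\Delta$ against $d\sigma/\sigma$ telescopes to at most $h\sigma_1^2d$. Therefore
$$\overline\omega\le2e^2hd. \tag{3}$$
Fact (F1) also gives
$$\frac1h\int_{\sigma e^{-h}}^{\sigma}\mathbb E\|J_s\|^2\,\frac{ds}s\le\frac{4\Delta}h,\qquad \overline{\mathbb E\|J_\sigma\|^2}\le4d. \tag{4}$$

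Definition 3.1 uses the same $\epsilon$ at two levels. We reach this coupling in three Brownian steps. For $s<1$, let $\epsilon,\epsilon',\epsilon''$ be a stationary Gaussian Markov chain with step correlation $\sqrt s$, independent of $x$. Then each consecutive pair in the list
$$(1,\epsilon),\quad(s,\epsilon''),\quad(\sqrt s,\epsilon'),\quad(s,\epsilon) \tag{5}$$
of levels and noise vectors has the law of the Brownian coupling.

### A.1 The Loss Is the Slope of the Information Density

**Lemma A.2.** Let $\sigma=1$ and $0<h\le1$. Put $F=I_{e^{-h}}-I_1$, with the same $\epsilon$ at both levels. Then:

1. $\mathbb E\,(|\ell_1-F/h|-4/h)_+\le C\omega$.
2. $\mathbb E\,(\ell_1-\ell^\theta)_+\le C(\omega+1/h)$ for every model.
3. $\mathbb E(F-\mathbb E_\epsilon F)^2\le C\omega$ and $\mathbb E|\nabla_x\mathbb E_\epsilon F|^2\le C\omega$.

*Proof.* **Part 1.** Take Brownian-coupled levels $e^{-h}\le s<a\le1$, and put $\delta=m_s-m_a$. Then $\mathbb E|\delta|^2\le\Delta$, and
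$$q_a-q_s=|\delta|^2+\gamma,\qquad\gamma=2(x-m_s)\cdot\delta .$$
Given both observations, $\gamma$ has second moment at most $4|\delta|^2\|J_s\|$. There are two cases.

- If $\|J_s\|\le1/h$, then $(|\gamma|-1/h)_+\le h\gamma^2/4$ has conditional mean at most $|\delta|^2$.
- Otherwise, $|\gamma|$ has conditional mean at most $|\delta|^2+\|J_s\|\le|\delta|^2+h\|J_s\|^2$.

Hence
$$\mathbb E\,(|q_a-q_s|-1/h)_+\le2\Delta+h\,\mathbb E\|J_s\|^2. \tag{6}$$
Applying (6) to the three steps of (5) gives, for a shared $\epsilon$,
$$\mathbb E\,(|q_1-q_s|-3/h)_+\le6\Delta+3h\,\mathbb E\|J_s\|^2.$$
We also have $\mathbb E|\ell_s-q_s|\le ChL(1)$. By (F3),
$$\mathbb E(|\xi_s|-1/h)_+\le h\big(L(s)+\mathbb E\|J_s\|^2\big).$$
Differentiation at fixed $x$ and $\epsilon$ gives
$$-s\,\partial_sI_s=\pi_s(|u|^2-\epsilon\cdot u)=\ell_s-\xi_s .$$
So $F/h$ is the log-uniform average of $\ell_s-\xi_s$ over $[e^{-h},1]$. Averaging the three preceding bounds, and using convexity and (4), proves part 1.

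**Part 2.** Let $y=\tilde x_1-\epsilon_\theta(\tilde x_1,1)$, so that $\ell^\theta=|x-y|^2$. Use the Brownian coupling, and put $\delta=m_s-y$. When $\delta\ne0$,
$$\ell^\theta-q_s=|\delta|^2+2(x-m_s)\cdot\delta\ge-\big((x-m_s)\cdot\delta/|\delta|\big)^2 .$$
The vector $\delta$ is determined by the observations. Therefore
$$\mathbb E(q_s-\ell^\theta)_+\le\mathbb E\|J_s\|\le1/h+h\,\mathbb E\|J_s\|^2.$$
Combine this with (6) for $a=1$, and average over $s$.

**Part 3.** Let $s=e^{-h}$. By (5) and (F1), $\|m_s-m_1\|_{L^2}\le3\sqrt\Delta$ for a shared $\epsilon$. Hence $v_s-v_1$ and $v_s/s-v_1$ both have $L^2$ norm at most $3\sqrt\Delta+Ch\sqrt{L(1)}\le C\sqrt\omega$.

Since $\nabla_\epsilon F=v_1-v_s$, the Gaussian Poincaré inequality gives the first bound. Since $\nabla_xI_s=(\epsilon-v_s)/s$, we have $\nabla_x\mathbb E_\epsilon F=\mathbb E_\epsilon(v_1-v_s/s)$, which gives the second. ∎

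### A.2 From Information Density to Ball Mass

Let $x'$ be a posterior sample, conditionally independent of $x$ given $\tilde x$. Dropping the level from the notation, we have
$$\mathbb E|u|^2=2L,\qquad\mathbb E|u-v|^2=L,\qquad\mathbb E\,u^\top Ju=2\,\mathbb E\|J\|^2.$$
Given $(x,x')$, the density of $\epsilon$ is proportional to $e^{H+I-|\epsilon|^2/2}$. Integration by parts in the direction $u$ gives
$$\mathbb E\big[\phi\;u\cdot(\epsilon-u+v)\mid x,x'\big]=\mathbb E[u\cdot\nabla_\epsilon\phi\mid x,x']. \tag{7}$$

We use (7) twice. First take $\phi=\tanh(\epsilon\cdot u)$. Since $|z|\le1+z\tanh z$,
$$\mathbb E|\epsilon\cdot u|\le1+\mathbb E|u|^2+\mathbb E|u||u-v|\le1+4L,\qquad\text{so}\quad\mathbb E|H(x')|\le1+5L. \tag{8}$$
Next define $\psi(x')=g(x')-|x'-m|^2/(2\sigma^2)$ and $\eta=\psi(x)-\pi(\psi)$. Then $\psi(x')-\psi(x)=u\cdot(\epsilon-u+v)$. Taking $\phi$ equal to this difference gives
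$$\mathbb E\eta^2=\tfrac12\,\mathbb E\big(|u|^2+u^\top Ju\big)=L+\mathbb E\|J\|^2. \tag{9}$$

**Lemma A.3.** At every level, $R\ge0$, $\ \mathbb E|R-r|\le C$, and $\mathbb Er\le C\log(2+L)$.

*Proof.* By definition, $e^{-R}=\pi(e^{-H}\mathbf 1_{H\ge0})\le1$. Condition on $\tilde x$, so that $x\sim\pi$, and let $p_k=\pi(\lfloor g\rfloor=k)$.

Restricting to the bin of $x$ gives $e^{-R}\ge e^{-1}p_AU$, where $U=\pi(g\ge g(x)\mid\lfloor g\rfloor=A)$. Given $(\tilde x,A)$, the variable $U$ stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E(R-r)_+\le2$.

In the other direction, $e^{-R}\le\sum_{k\ge0}e^{1-k}p_{A+k}$. Hence $\mathbb Ee^{r-R}\le\sum_{k\ge0}e^{1-k}<5$, and $\mathbb E(r-R)_+\le C$.

Finally, (8) gives $\mathbb E|A-\lfloor\pi(g)\rfloor|\le M:=2+5L$. Compare $(p_k)$ with the distribution proportional to $\exp(-|k-\lfloor\pi(g)\rfloor|/M)$. Gibbs' inequality gives $\mathbb Er\le1+\log(1+2M)$. ∎

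The next lemma shows that the remainder changes by only $O(1)$ across one window, on average. This removes the logarithm from Theorem 3.3.

**Lemma A.4.** If $h\le d^{-1/2}$ and the same $\epsilon$ is used at both levels, then $\overline{\mathbb E|R_{\sigma e^{-h}}-R_\sigma|}\le C$.

*Proof.* Write $\sigma'=\sigma e^{-h}$. By Lemma A.3 and (5), it suffices to prove
$$\overline{\mathbb E|r_{\sigma'}-r_\sigma|}\le C$$
under the Brownian coupling, for every $h\le d^{-1/2}$ and every averaging interval of logarithmic length one inside $[e^{-2}\sigma_1,\sigma_1]$. All levels that occur then have $L\le Cd$, and (3) and (4) hold with larger constants.

Let $\mathcal F$ be generated by $\tilde x_\sigma$ and $\tilde x_{\sigma'}$. Since $\mathbb P(A_{\sigma'}\mid\mathcal F)=\mathbb P(A_{\sigma'}\mid\tilde x_{\sigma'})$, Bayes' rule gives
$$r_{\sigma'}-r_\sigma=b_\sigma-j_\sigma,\qquad j_\sigma=\log\frac{\mathbb P(A_\sigma\mid\mathcal F)}{\mathbb P(A_\sigma\mid\tilde x_\sigma)},\qquad b_\sigma=\log\frac{\mathbb P(A_\sigma\mid A_{\sigma'},\mathcal F)}{\mathbb P(A_{\sigma'}\mid A_\sigma,\mathcal F)} .$$
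By (F4), $\mathbb E(j_\sigma)_-\le1$. Also $(j_\sigma)_+\le r_\sigma$, so all these variables are integrable. We claim that
$$\mathbb E(b_\sigma)_+\le C\big(1+h\,\omega(\sigma',h)+h^2\,\mathbb E\|J_{\sigma'}\|^2\big)+\tfrac12\,\mathbb E(j_{\sigma'})_+ . \tag{10}$$

To prove (10), rescale so that $\sigma'=1$. Put $\beta^2=e^{2h}-1\in[2h,7h]$ and $w=\sqrt{1+h\ell_1}$. We have $\tilde x_\sigma=\tilde x_1+\beta Z$, where $Z$ is a standard Gaussian independent of $(x,\tilde x_1)$. Therefore
$$e^{2h}g_\sigma(x')=g_1(x')+\beta Z\cdot x'. \tag{11}$$
We compare the denominator and the numerator in $b_\sigma$ with $1/w$.

**1. The denominator.** The following estimates are functions of $(A_\sigma,\mathcal F)$:
$$\hat g=e^{2h}A_\sigma-\beta Z\cdot m_1,\qquad\hat\ell=2\big(\hat g-\pi_1(\psi)\big)_+,\qquad\hat w=\sqrt{1+h\hat\ell}.$$
Here $\psi$ and $\eta$ are taken at level $1$. Write $Z\cdot(x-m_1)=\sqrt{\ell_1}\,G$, with $G$ standard normal. By (11),
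$$|\hat g-g_1(x)|\le Cw(1+|G|).$$
Since $\ell_1=2(g_1(x)-\pi_1(\psi)-\eta)$, it follows that
$$|w-\hat w|=\frac{h|\ell_1-\hat\ell|}{w+\hat w}\le\zeta:=C(1+|G|+h|\eta|).$$
As $w,\hat w\ge1$, both $w/\hat w$ and $\hat w/w$ are at most $1+\zeta$. Consider the sub-probability on the integers
$$Q(k)=\frac1{5\hat w}\Big(1+\frac{(k-\hat g)^2}{\hat w^2}\Big)^{-1}.$$
It satisfies $-\log Q(A_1)\le\log w+C+C\log(1+\zeta)$. By (F4) and (9),
$$\mathbb E\big(-\log\mathbb P(A_1\mid A_\sigma,\mathcal F)-\log w\big)_+\le C\big(1+h^2L(1)+h^2\,\mathbb E\|J_1\|^2\big). \tag{12}$$

**2. The numerator.** Let $\tilde\pi$ be $\pi_1$ conditioned on $\lfloor g_1\rfloor=A_1$. This is the law of $x$ given $(A_1,\mathcal F)$. Put
$$p=\tilde\pi\{x':|x'-x|\le\sqrt{\ell_1}/2\}.$$
If $x'$ lies in the same bin as $x$ at both levels, then (11) gives $\beta|Z\cdot(x'-x)|\le9$. When $|x'-x|>\sqrt{\ell_1}/2$, this event has probability at most $C/w$ over $Z$. Hence
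$$\mathbb E_Z\,\mathbb P(A_\sigma\mid A_1,\mathcal F)\le p+C/w. \tag{13}$$

We bound $p$ using the next window. Given $(x,\tilde x_1)$, the increment $e^{2h}\tilde x_{e^{-h}}-\tilde x_1$ has law $P_x=\mathcal N(\beta^2x,\beta^2I)$. Let $K=\mathrm{KL}(P_x\,\|\int P_{x'}\tilde\pi(dx'))$. Restricting the mixture to the ball that defines $p$, and using convexity, gives
$$K\le-\log p+\beta^2\ell_1/8.$$
By Bayes' rule, the density of $\int P_{x'}\tilde\pi(dx')$ with respect to $\int P_{x'}\pi_1(dx')$ is $e^{j_1}$. So (F2) gives
$$K=\mathbb E\Big[\int_{e^{-h}}^1q_s\,\frac{ds}{s^3}-j_1\ \Big|\ x,\tilde x_1\Big]\ge\frac{\beta^2\ell_1}2-V,$$
where
$$V=\mathbb E\Big[(j_1)_++\int_{e^{-h}}^1|q_s-q_1|\,\frac{ds}{s^3}\ \Big|\ x,\tilde x_1\Big].$$
By (6) and (4), $\mathbb EV\le\mathbb E(j_1)_++C(1+h\,\omega(1,h))$.

The two bounds on $K$ give $p\le\exp\big(V-\frac34(w^2-1)\big)$. If $w^2-1>4V$, then $wp\le we^{-(w^2-1)/2}\le1$. Otherwise $wp\le w\le\sqrt{1+4V}$. By (13) and Jensen's inequality,
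$$\mathbb E\big(\log\mathbb P(A_\sigma\mid A_1,\mathcal F)+\log w\big)_+\le\mathbb E\log(C+wp)\le C+\tfrac12\mathbb EV. \tag{14}$$
Adding (12) and (14) proves (10).

**3. Averaging over noise levels.** Both $\mathbb Er_\sigma$ and $\mathbb E(j_\sigma)_+$ lie in $[0,C\log d]$. Shifting the averaging interval by $h$ therefore changes their averages by at most $Ch\log d\le C$. Moreover,
$$\mathbb E(j_\sigma)_+\le1+\mathbb Ej_\sigma\le1+\mathbb E(b_\sigma)_++\mathbb Er_\sigma-\mathbb Er_{\sigma'} .$$
Average this inequality and (10), using (3), (4) and $h^2d\le1$. We obtain
$$\overline{\mathbb E j_+}\le C+\overline{\mathbb Eb_+},\qquad\overline{\mathbb Eb_+}\le C+\tfrac12\overline{\mathbb Ej_+}.$$
Both averages are finite, so both are at most $C$.

The positive part of $r_{\sigma'}-r_\sigma=b_\sigma-j_\sigma$ thus has average at most $C$. The difference itself has average at least $-C$, so its negative part also has average at most $C$. ∎

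### A.3 Proof of Theorem 3.3 and Remark 3.6

Let $F=I_{\sigma e^{-h}}-I_\sigma$. By definition,
$$\Lambda_h=\frac Fh+\frac{R_{\sigma e^{-h}}-R_\sigma}h .$$
Lemma A.2(1) therefore gives
$$\mathbb E|\ell^*-\Lambda_h|\le C\omega+\frac{4+\mathbb E|R_{\sigma e^{-h}}-R_\sigma|}h .$$
At a fixed level, Lemma A.3 bounds the last numerator by $C\log(2+L(\sigma))$. After averaging with $h=d^{-1/2}$, Lemma A.4 and (3) bound the whole right-hand side by $C\sqrt d$.

For a general model, we have
$$(\Lambda_h-\ell^\theta)_+\le|\Lambda_h-\ell^*|+(\ell^*-\ell^\theta)_+,\qquad|\ell^\theta-\ell^*|=\ell^\theta-\ell^*+2(\ell^*-\ell^\theta)_+ .$$
Lemma A.2(2) and the triangle inequality now give both bounds in (1), in the fixed and the averaged forms. ∎

### A.4 Proof of Theorem 3.4, Corollary 3.5 and Remark 3.7

Let $\rho=\ell^*-F/h$. Then
$$\ell^*-\mathbb E_\epsilon\ell^*=\frac{F-\mathbb E_\epsilon F}h+\rho-\mathbb E_\epsilon\rho .$$
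The first term has absolute value at most $h^{-2}+(F-\mathbb E_\epsilon F)^2$. Parts 1 and 3 of Lemma A.2, with Jensen's inequality, give
$$\mathbb E\big(|\ell^*-\mathbb E_\epsilon\ell^*|-9h^{-2}\big)_+\le C\omega .$$
For $t\ge18$, take $h=\sqrt{18/t}$. Markov's inequality and (3) bound the probability in Theorem 3.4 by $Chd/t\le C'd\,t^{-3/2}$. For $t<18$ the bound is trivial. Integrating $\min\{1,Cd\,t^{-3/2}\}$ over $t$ gives $Cd^{2/3}$.

The upper bounds in Corollary 3.5 follow from Theorems 3.3 and 3.4 by Jensen's inequality and the triangle inequality. The lower bounds hold because both differences have mean $\mathcal E(\theta)+O(\sqrt d)$.

For Remark 3.7, put $\lambda=1+\kappa/\sigma_1^2$. Lemma A.2(3) gives $\operatorname{Var}_\mu(\mathbb E_\epsilon F)\le C\lambda\omega$. Hence
$$\mathbb E|\mathbb E_\epsilon\ell^*-L(\sigma)|\le C\sqrt{\lambda\omega}/h+2\,\mathbb E|\rho|\le C(\omega+\lambda h^{-2}).$$
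If $\lambda\le d$, take $h=(\lambda/d)^{1/3}$ and use (3). If $\lambda>d$, use the trivial bound $2L(\sigma)\le Cd$. ∎

### A.5 Proofs of the Propositions

**Proposition 3.2.** For part 1, the measures $\sigma^{-k}\mu(x+\sigma\,\cdot)$ converge vaguely to a positive multiple of Lebesgue measure on the tangent plane. They give mass $O(r^k)$ to $B(0,r)$, uniformly in $\sigma$ and $r$.

The ball $B(\epsilon,|\epsilon|)$ meets the tangent plane in a ball of radius $|P\epsilon|$. So $\sigma^{-k}\mu(B_\sigma)$ has a positive limit, and $\Lambda_h\to k$. The growth bound lets us pass to the limit in Gaussian integrals, which gives $v_\sigma\to P\epsilon$.

For part 2, note that $B_\sigma\subset B(x,2\sigma|\epsilon|)$ and that $H\ge-|\epsilon|-\frac12$ on $B(x,\sigma)$. Therefore
$$-\log\mu(B(x,2\sigma|\epsilon|))\le-\log\mu(B_\sigma)\le-\log\mu(B(x,\sigma))+|\epsilon|+\tfrac12+R_\sigma .$$
Lemma A.3 gives $\mathbb ER_\sigma\le C\log(2+n)$. Divide by $\log(1/\sigma)$. ∎

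**Proposition 3.8.** Since $\sigma s(\tilde x)=v-\epsilon$ and $\sigma^2\nabla\cdot s=\operatorname{tr}J-n$, we have
$$n+2\mathcal L_{\rm ISM}=\ell^*+(|\epsilon|^2-n)-2\xi .$$
The upper bound follows from (F3), (4) and Theorem 3.3.

For the lower bound, take $\sigma_1=1$ and $\mu=\frac12\delta_0+\frac12\mathcal N(0,\alpha I)$, with $\alpha=e^{-2}n^{-1/2}$. Then $L(1)\le\sqrt n=d$. For $\sigma\in[1/e,1]$, the posterior mean satisfies $|m_\sigma|\le\alpha|\tilde x|/\sigma^2$, so $\mathbb E|m_\sigma|^2=O(1)$.

Put $T=\mathbf 1_{x\ne0}\,\alpha n/\sigma^2$. It follows that $\mathbb E|\ell^*-T|=O(n^{1/4})$. By Theorem 3.3, also $\overline{\mathbb E|\Lambda_h-T|}=O(n^{1/4})$.

The two noised components have relative entropy at most $1/4$, and hence total variation distance less than $1/2$. So every $f$ satisfies $\mathbb E|f(\tilde x,\sigma)-T|\ge\alpha n/4$. ∎

**Proposition 3.9.** Let $z_1,z_2,z_3$ be independent uniform signs. Let $\nu$ and $\nu'$ be the laws of
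$$(z_1,z_1,z_2,z_2,z_3,z_3)\qquad\text{and}\qquad(z_1,z_2,z_1z_2z_3,z_3,z_3,z_3).$$
In both cases, the Hamming distances from any support point to the eight support points are $0,2,2,2,4,4,4,6$. Thus $\mu=\nu^{\otimes k}$ and $\mu'=\nu'^{\otimes k}$ satisfy part 1.

For either factor, let $\Sigma$ be the covariance, and put $\tau=\sigma^{-2}$ and $y=\tau\tilde x$. The support is symmetric and lies on a sphere, so the posterior mean is $\Sigma y+O(|y|^3)$. It differs from the best linear estimator $\Sigma(I+\tau\Sigma)^{-1}y$ by $O(\tau^{3/2})$ in $L^2$. By orthogonality, as $\tau\to0$,
$$\sigma^2L(\sigma)=\operatorname{tr}\Sigma-\tau\operatorname{tr}\Sigma^2+\tau^2\operatorname{tr}\Sigma^3+O(\tau^3).$$
The nonzero eigenvalues of $\Sigma$ are $(2,2,2)$ for $\nu$ and $(1,1,1,3)$ for $\nu'$. Since losses add over products,
$$L_{\mu'}(\sigma)-L_\mu(\sigma)=k\big(6\sigma^{-6}+O(\sigma^{-8})\big).$$
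A sufficiently large constant $\sigma_1$ gives part 2. ∎

### A.6 Proof of Theorem 4.1

**1. One code.** Let $n_0=\lceil250t\rceil$. For large $n_0$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C\subset\{\pm1\}^{n_0}$ with minimum Hamming distance at least $n_0/4$ and $\log|\mathcal C|\ge n_0/10$. Let $x$ be uniform on $\mathcal C$. Sign changes act transitively on $\mathcal C$, so the law of $\ell^*$ given $x$ does not depend on $x$.

Let $p(\sigma)$ be the probability that $\tilde x$ leaves the Voronoi cell of $x$. It is continuous, with limits $0$ as $\sigma\to0$ and $1-1/|\mathcal C|$ as $\sigma\to\infty$. Choose $\sigma_c$ with $p(\sigma_c)=1/200$. Pinsker's inequality for the two noise distributions gives
$$1/400\le p(\sigma)\le1/100\qquad\text{whenever}\quad|\log(\sigma/\sigma_c)|\le c/\sqrt{n_0}.$$
Call these levels *critical*. At a critical level, put $S=n_0/\sigma^2$. Fano's inequality gives
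$$S/2\ge I(x;\tilde x)\ge0.99\log|\mathcal C|-\log2,$$
so $S\ge n_0/6$. Two events now have probability bounded below.

- With probability at least $1/400$, the point $\tilde x$ leaves the cell. The posterior weight of $x$ is then at most $1/2$. Every other codeword has $x\cdot x'\le n_0/2$, so $x\cdot(x-m_\sigma)\ge n_0/4$ and $\ell^*\ge S/16$.
- The largest posterior weight has mean $1-p(\sigma)\ge0.99$. By Markov's inequality, with probability at least $3/4-1/100$ it is at least $0.96$ and belongs to $x$. Then $|x-m_\sigma|\le0.08\sqrt{n_0}$ and $\ell^*\le0.0064\,S$.

The losses on these two events differ by at least $0.056\,S>2t$.

**2. Many codes.** Let $k=\lfloor d/n_0\rfloor\ge1$. Let $\mu$ be the product of $k$ copies of the code, rescaled so that copy $i$ has $\sigma_c=e^{-(i-1)/k}$. The ambient dimension is $kn_0\le d$, so $L(1)\le d$.

A log-uniform $\sigma\in[1/e,1]$ is critical for some copy with probability at least
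$$\min\{1,\,ck/\sqrt{n_0}\}\ge c'\,d\,t^{-3/2}.$$
Condition on such a $\sigma$, on $x$, and on the noise in all the other copies. The total loss is the sum of the losses of the copies. Hence at least one of the two events above forces $|\ell^*-f(x,\sigma)|>t$, and each has conditional probability at least $1/400$. ∎
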